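\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{Communication-efficient Byzantine-robust distributed learning with overlapping data: optimal statistical rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ workers hold disjoint sets of $n$ samples and that a fraction $\alpha$ of them is Byzantine. Then every estimator has error of order at least $\alpha/\sqrt n$, however large $m$ is. This paper shows that the floor comes from the disjoint split, and determines what replaces it when the local data sets may overlap. With the same storage and, up to logarithms, the same communication as existing surrogate likelihood methods, we attain the error $\sqrt{p/(mn)}+\sqrt{\alpha/n}\,(p/m)^{1/4}+\alpha/n$ for strongly convex problems in dimension $p$. The adversary may know both the data and where they are stored. More generally, we give the rate for every bandwidth and every limit on the number of copies of a sample. Up to logarithms, it is minimax optimal among interactive broadcast protocols in fixed dimension, and among one-round protocols in every dimension.
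\end{abstract}

\section{Introduction}

Large data sets are commonly spread over many worker machines, which help a master machine fit a statistical model. Two constraints shape the design of such systems. Messages must be short and few, and some workers may be Byzantine, that is, they may collude and send arbitrary messages.

The first constraint is handled well by approximate Newton methods and the communication-efficient surrogate likelihood (CSL) framework \citep{SSZ14,WKSZ17,JLY19,FGW23}. There the master corrects its own empirical loss with the workers' gradients and minimizes the result. The second is usually handled by robust aggregation of the gradients \citep{BMGS17,CSX17,YCRB18,Zhu23}. \citet{ZCXL21} combine the two approaches. With $m$ workers, $n$ samples per worker and a Byzantine fraction $\alpha$, their trimmed-mean algorithms reach, in fixed dimension, the error
\begin{equation}\label{old}
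\tO\Big(\frac{\alpha}{\sqrt n}+\frac1{\sqrt{mn}}\Big)
\end{equation}
after logarithmically many rounds. This rate is regarded as optimal because of a matching lower bound of \citet{YCRB18}. It implies that adding workers stops helping once $m$ exceeds $1/\alpha^2$.

That lower bound assumes that every sample is stored on exactly one worker. When a data set is distributed over a cluster, as in the experiments of \citet{ZCXL21}, this is a design choice. It is therefore natural to ask for the best accuracy that the same machines, with the same storage and bandwidth, can achieve.

Redundancy has been studied before, beginning with gradient coding for stragglers \citep{TLDK17,YA18}. DRACO \citep{DRACO} recovers the exact gradient by storing each sample on $2\alpha m+1$ workers. With $n$ samples per worker this leaves about $n/(2\alpha)$ distinct samples, so it does not improve (\ref{old}). Interaction and computation at the master save about a factor of two in replication \citep{HMYB23}. DETOX \citep{DETOX} uses small voting groups, but its guarantee needs the Byzantine set to be independent of the random grouping. \citet{KR21,KR22} bound the fraction of distorted gradients against an adversary who knows the assignment, and \citet{LAGSX26} use cyclic redundancy to reduce the error caused by heterogeneity. To our knowledge, the optimal statistical error over all assignments has remained unknown.

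In this paper each worker stores at most $n$ samples, each sample is stored on at most $r$ workers, and each machine sends at most $B$ bits. The answer is the quantity $\cE(B)$ defined by
\begin{equation}\label{rate}
\cE(B)^2=\frac{p}{mn}+\frac{\alpha p}{n\sqrt{mB}}+\frac{\alpha^2p}{nrB}+\frac{(2\alpha)^{r+1}}{n}+\frac{\alpha^2}{n^2}.
\end{equation}
A coded CSL algorithm attains $\tO(\cE(B))$ for strongly convex problems with convex penalties, as soon as $B$ exceeds $p$ by a polylogarithmic factor. Already for a Gaussian mean, every one-round protocol has error $\tilde\Omega(\cE(B))$, and every protocol with any number of rounds has error $\tilde\Omega(\cE(pB))$. For $r=1$ we recover (\ref{old}). Three other cases are of interest.

(1) \emph{The usual bandwidth.} If $B=\tO(p)$ and $r$ is unrestricted, the rate is
\begin{equation}\label{quarter}
\sqrt{\frac p{mn}}+\sqrt{\frac\alpha n}\Big(\frac pm\Big)^{1/4}+\frac\alpha n .
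\end{equation}
The middle term is the geometric mean of the old floor and the fault-free rate. Thus a constant Byzantine fraction slows the gain from more machines from $m^{-1/2}$ to $m^{-1/4}$, and the gain continues down to $\alpha/n$.

(2) \emph{Few copies.} Given enough bandwidth, two copies lower the floor to $\alpha^{3/2}/\sqrt n$ and three lower it to $\alpha^2/\sqrt n$. Under the usual bandwidth, a bounded number of copies does not improve its order.

(3) \emph{No loss at all.} The fault-free rate is attained when $B\gtrsim\alpha^2m$, $(2\alpha)^{r+1}\lesssim p/m$ and $\alpha^2m\lesssim np$. In fixed dimension all three conditions are necessary, up to logarithms.

The algorithm uses several known tools. These are the elimination of conflicting pairs \citep{HMP00}, codes with sparse generator matrices \citep[see][]{MCW14}, and trimming in all directions \citep{LM21}. We treat the robust gradient as an inexact gradient, as do \citet{GDH26}. The main new arguments are the lower bounds, which must hold for every pattern of overlap. They rest on two transportation inequalities, one for dependent short messages and one for replicated data.

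Section \ref{sec2} states the model. Section \ref{sec3} presents the algorithm and its guarantees, and Section \ref{sec4} gives the lower bounds. All proofs are in Appendix A.

{\bf Notations.} We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on the margin $\varepsilon$ introduced below. The symbols $\tO,\tilde\Omega,\tilde\Theta$ hide such constants and logarithmic factors. $\KL$ denotes relative entropy, in nats.

\section{Problem Formulation}\label{sec2}

Let $z_1,z_2,\dots$ be independent samples from an unknown distribution, and let $\ell(\theta;z)$ be a differentiable loss on a compact convex set $\Theta\subset\mathbb R^p$ of diameter $D$. Put $F(\theta)=\E\ell(\theta;z)$. Given a closed convex penalty $g$, possibly non-smooth, the target is
$$\theta^*=\mathrm{argmin}_{\theta\in\Theta}\{F(\theta)+g(\theta)\}.$$
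The master is reliable. It has $n$ samples of its own, with empirical loss $f_0$. There are $m\ge2$ workers.

A \emph{placement} specifies for each other sample $i$ the set $\cH_i\subset[m]$ of workers that store it. It does not depend on the sample values. We require $|\cH_i|\le r$, and that each worker store at most $n$ samples. In particular
\begin{equation}\label{storage}
\textstyle\sum_i|\cH_i|\le mn ,
\end{equation}
so overlap is paid for by using fewer distinct samples.

A \emph{protocol} proceeds in rounds. In each round the master broadcasts one message, and each worker replies to the master. Message lengths and the stopping time are determined by the earlier broadcasts. Every machine, including the master, sends at most $B$ bits in total. Finally the master outputs an estimate. The placement and the protocol may use shared random coins.

The \emph{adversary} knows the distribution, the data, the placement and the coins. It then selects a set $\fB$ of at most $b=\alpha m$ workers and controls their messages. We assume that $b\ge1$ is an integer and that $\alpha\le\frac12-\varepsilon$ for a fixed $\varepsilon\in(0,\frac14]$.

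The samples are placed before any worker fails. The model therefore describes a cluster that is loaded with data, or sources that report to several servers. It does not describe devices that generate their own private data.

\section{Byzantine-robust coded CSL distributed learning}\label{sec3}

We first describe the algorithm and bound its optimization and statistical errors. We then specialize the result to logistic regression.

\subsection{Byzantine-robust coded CSL distributed algorithm}

The data are cut into many small blocks, and each block is stored on several workers. The adversary will then be able to alter only the few blocks whose holders all lie in one small set.

\begin{defi}\label{d1} (Block placement)
Let $R\le r$ and $k$ be positive integers with $Rk\le n$. Form $M=mk$ disjoint blocks of $\nu=\lfloor n/(Rk)\rfloor$ samples, arranged in $k$ layers of $m$ blocks. For each layer choose $R$ bijections from its blocks to the workers, and store each block on its $R$ images.
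\end{defi}

A worker stores at most $Rk\nu\le n$ samples. In each round, the average gradient on block $j$ is rounded to a string $x_j\in\mathbb F_2^K$. The master estimates $x=(x_1,\dots,x_M)$ in one of two ways.

\begin{defi}\label{d2} (Encoding and decoding)

Option I. Each worker sends the strings of all its blocks. Two workers conflict if they disagree on a common block. The master discards all workers in a maximal matching of the conflict graph. It takes $\hat x_j$ from any remaining holder of block $j$, and sets $\hat x_j=0$ if there is none.

Option II. Worker $v$ sends $A_vx$. Here $A_v$ is an $\mathbb F_2$-linear map that depends only on the blocks of $v$ and has
$$K'=\big\lceil\log_2m+(k/\varepsilon)(K+\log_2(4M))\big\rceil$$
output bits. The master picks any $\hat x$ for which $A_v\hat x$ equals the received message for at least $m-b$ workers.
\end{defi}

In Option II the message length does not grow with $R$. This is what allows heavy replication under a small bandwidth. Put $R_0=\lceil12\varepsilon^{-2}\log(mn)\rceil$.

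\begin{thm}\label{t1}
The bijections and the maps $A_v$ can be fixed so that, for every $x$ and every adversary, $\hat x_j\ne x_j$ for at most $w$ blocks, where
$$w=\begin{cases}\lfloor8(2\alpha)^RM+3b\log m\rfloor&\text{for Option I},\\ \lfloor24\,b\log m/(\varepsilon^2R)\rfloor&\text{for Option II with }R\ge R_0.\end{cases}$$
For the disjoint split $R=k=1$, Option I allows $w=b$.
\end{thm}

The remaining wrong blocks are removed by trimming.

\begin{defi}\label{d3} (Directional trimmed mean)
Given $y_1,\dots,y_M\in\mathbb R^p$ and a unit vector $a$, let $\mathrm{tm}(a)$ be the mean of the numbers $\langle y_j,a\rangle$ after the $w$ largest and the $w$ smallest are deleted. Then $\mathbf{dtm}_w\{y_j\}$ is any minimizer over $h$ of $\sup_{\|a\|=1}|\langle h,a\rangle-\mathrm{tm}(a)|$.
\end{defi}

Our analysis uses the following conditions.

\begin{ass}\label{a1} (Smoothness and strong convexity)
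On $\Theta$, the gradient $\nabla F$ is $L$-Lipschitz, $\|\nabla F\|\le G$, and $F+g$ is $\rho$-strongly convex.
\end{ass}
\begin{ass}\label{a2} (Sub-exponential gradients)
For every $\theta\in\Theta$ we have $\E\nabla\ell(\theta;z)=\nabla F(\theta)$, and $\E\exp(|\langle\nabla\ell(\theta;z)-\nabla F(\theta),a\rangle|/V)\le2$ for every unit vector $a$.
\end{ass}
\begin{ass}\label{a3} (Homogeneity)
The map $\nabla f_0-\nabla F$ is $\delta$-Lipschitz on $\Theta$.
\end{ass}

Let $\Gamma=mnp\,\{2+(G+LD+\rho D)/V\}$. Fix a $V/(Lmn)$-net $\mathcal N$ of $\Theta$ with at most $\Gamma^{2p}$ points. To round a gradient, clip its coordinates at $\pm CV\Gamma^2$ and round them to multiples of $V/\Gamma$. Thus $K\le Cp\log\Gamma$.

\begin{algorithm}[H]
\caption{Byzantine-robust coded CSL distributed learning}
\KwIn{$\theta_0\in\Theta$, a block placement, $w$, $\lambda>0$, number of rounds $T$.}
\For{$t=0,\dots,T-1$}{
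\emph{Master}: broadcast the point $\tilde\theta_t\in\mathcal N$ nearest to $\theta_t$\;
\emph{Each worker}: compute and round its block gradients at $\tilde\theta_t$, and reply as in Definition \ref{d2}\;
\emph{Master}: decode $\hat x$, read each $\hat x_j$ as a vector, set $h_t=\mathbf{dtm}_w\{\hat x_j\}$, and compute
$$\theta_{t+1}=\mathrm{argmin}_{\theta\in\Theta}\Big\{f_0(\theta)-\langle\nabla f_0(\theta_t)-h_t,\theta\rangle+g(\theta)+\frac\lambda2\|\theta-\theta_t\|^2\Big\}.$$
}
\KwOut{the average $\bar\theta_T$ of $\theta_1,\dots,\theta_T$ with weights proportional to $(1+\rho/(4\lambda))^t$.}
\end{algorithm}

\begin{thm}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $\lambda\ge\delta$. Use the design of Theorem \ref{t1}, and suppose that $w\le(\frac12-\varepsilon)M$. With probability at least $1-\Gamma^{-p}$, for all adversaries and all $t$,
$$\|h_t-\nabla F(\theta_t)\|\le\Delta:=\frac{CV\log\Gamma}{\varepsilon}\bigg(\sqrt{\frac{pR}{mn}}+\frac{pR}{mn}+\frac wm\sqrt{\frac R{kn}}\bigg).$$
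On this event,
$$\|\bar\theta_T-\theta^*\|^2\le\frac{\|\theta_0-\theta^*\|^2}{(1+\rho/(4\lambda))^T-1}+\frac{2\Delta^2}{\rho^2}.$$
\end{thm}

For Option II with $k\approx B/p$, the squared statistical error is of order
$$\frac{pR}{mn}+\frac{\alpha^2p}{RnB}.$$
Replication multiplies the variance by $R$ and divides the squared bias by $R$. The best choice is $R\approx\alpha\sqrt{m/B}$, which explains the exponent $1/4$ in (\ref{quarter}). Optimizing in all regimes gives the following result.

\begin{cor}\label{c1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold with $\delta\le C\rho$, that $p\le mn$, and that $B\ge C_\varepsilon p\log^3\Gamma$. For every $r\ge1$, Algorithm 1 can be tuned to use $\mathcal O(\log\Gamma)$ rounds and at most $B$ bits per machine, so that with probability at least $1-\Gamma^{-p}$,
$$\|\bar\theta_T-\theta^*\|=\tO\big(V\cE(B)/\rho\big).$$
\end{cor}

The decoder of Option II and the directional trimmed mean are not known to be efficiently computable. They can be replaced by Reed--Solomon decoding and the coordinate-wise trimmed mean. The price is the factor $\sqrt p$ that is usual for coordinate-wise rules.

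\begin{cor}\label{c2}
In the setting of Corollary \ref{c1}, suppose also that $\alpha^2m\le p^3$. Then the error $\tO(\sqrt p\,V\cE(B)/\rho)$ is attained with encoding, decoding and aggregation in polynomial time.
\end{cor}

\subsection{Specific Example: Logistic regression}

Let $z=(u,y)$ with $y\in\{0,1\}$ and $\ell(\theta;z)=\log(1+e^{u^T\theta})-yu^T\theta$. Suppose that $u$ has bounded sub-Gaussian norm, $n\ge p$, $D=\mathcal O(1)$, and $F+g$ is strongly convex with $\rho\asymp1$.

The gradient of $\ell$ is $u$ times a number in $[-1,1]$, so $V$, $G$ and $L$ may be taken to be constants. The Hessians of $f_0$ and $F$ are positive semidefinite and are dominated by the sample and population second moment matrices of $u$. Hence Assumption \ref{a3} holds with $\delta=\mathcal O(1)$, except with probability $e^{-n}$.

Corollary \ref{c1} now gives the rate (\ref{quarter}) with $\tO(p)$ bits per machine. For instance, fix $p$ and let one fifth of the workers be Byzantine. The disjoint split gives error $n^{-1/2}$ for every $m$. Algorithm 1 gives $\tO(n^{-3/4})$ when $m=n$, and $\tO(n^{-1})$ when $m=n^2$.

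\section{Lower bounds for arbitrary placements}\label{sec4}

In this section $z\sim N(\theta^*,I_p)$ with $\|\theta^*\|\le10\sqrt p$. This is the model of Section \ref{sec3} with $\ell(\theta;z)=\frac12\|\theta-z\|^2$ and $g=0$.

Let $\fR_\infty$ be the infimum of all $\omega$ for which some placement and protocol satisfy $\PP(\|\hat\theta-\theta^*\|\le\omega)\ge0.9$ for every $\theta^*$ and every adversary. Define $\fR_1$ in the same way for one-round protocols. Clearly $\fR_\infty\le\fR_1$.

\subsection{Limits imposed by communication}

\begin{thm}\label{t3}
For all $m,n,p,r$ and $B\ge1$,
$$\fR_1^2\ge c\Big(\frac p{mn}+\frac{\alpha p}{n\sqrt{mB}}+\frac{\alpha^2p}{nrB}\Big).$$
The same bound holds for $\fR_\infty^2$ with $B$ replaced by $pB$.
\end{thm}

Following \citet{ASZ21}, we bound the earth-mover distance, in the Hamming metric, between the laws of the messages under two parameters. Their messages come from separate samples, whereas ours may check one another in arbitrary ways. The key observation is that the effect of tilting one sample is at most the number of its holders times the amount that \emph{all} messages reveal about it. The squares of these amounts sum to at most twice the number of bits sent.

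For interactive protocols we take a soft minimum over all broadcast histories. This resembles the use of the exponential mechanism in reductions from robustness to privacy \citep{HKMN23,AUZ23}.

\subsection{Limits imposed by replication}

Unlimited bandwidth does not remove the Byzantine error. To change a sample consistently, one must control all of its holders. The next theorem bounds the number of workers needed to turn one data distribution into another. It holds for any statistical model.

\begin{thm}\label{t4}
Let $P,Q$ be probability measures on a Polish space, and put $\tau=\frac12\int(dP-dQ)^2/(dP+dQ)$. Let $\cH_1,\dots,\cH_N\subset[m]$ be nonempty sets of size at most $r$, and let $\beta\in(0,1)$. There is a coupling of $X\sim P^N$, $Y\sim Q^N$ and a set $S_0$, which contains each worker independently with probability $\beta$, such that
$$\E\Big|\bigcup_{i:\,X_i\ne Y_i}\cH_i\setminus S_0\Big|\le112\,r\beta^{-r}N\tau .$$
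\end{thm}

For $r=1$, optimizing over $\beta$ gives the order $\sqrt{mN\tau}$ of the transportation inequality of \citet{Mar86}. For general $r$, the proof keeps a hidden random set of workers and makes almost all changes inside that set. The output gradually reveals the set, and a few new workers are added to keep it hidden.

\begin{cor}\label{c3}
For all $m,n,p,r$, and even with unlimited communication,
$$\fR_\infty^2\ge c\Big(\frac{(2\alpha)^{r+1}}{r^2n}+\frac{\alpha^2}{n^2}\Big).$$
\end{cor}

Together with Section \ref{sec3}, these bounds give our main result.

\begin{thm}\label{t5}
If $p\le mn$ and $B\ge C_\varepsilon p\log^3(mnp)$, then for every $r\ge1$,
$$\fR_1=\tilde\Theta(\cE(B)),\qquad \tilde\Omega(\cE(pB))\le\fR_\infty\le\tO(\cE(B)).$$
In particular, $\fR_\infty=\tilde\Theta(\cE(B))$ when $p$ is fixed.
\end{thm}

So interaction cannot improve the dependence on $m,n,\alpha,r$ or $B$. We do not know whether it can improve the dependence on $p$. The two bounds on $\fR_\infty$ differ by at most $\tO(\sqrt p)$, and by at most $\tO(p^{1/4})$ when $r$ is unrestricted. Our lower bounds also use the adversary's freedom to choose $\fB$ after seeing the data and the coins. We make no claim of optimality against weaker adversaries.

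\def\theequation{A.\arabic{equation}}
\setcounter{equation}{0}
\def\thesubsection{A.\arabic{subsection}}
\setcounter{subsection}{0}
\section*{Appendix A}

\subsection{Proof of Theorem \ref{t1}}

Choose the bijections independently and uniformly. Call a pair consisting of a block and one of its $R$ bijections a \emph{slot}. Each bijection samples workers without replacement. Hence, for any fixed $S\subset[m]$,
\begin{equation}\label{slots}
\PP(j\text{ given slots are all mapped into }S)\le(|S|/m)^j .
\end{equation}
We say that $S$ \emph{contains} a block if it contains all holders of that block.

\emph{Option I.} Put $w'=w+1$. By (\ref{slots}), the probability that some set of size $2b$ contains $w'$ blocks is at most
$$m^{2b}\big(eM(2\alpha)^R/w'\big)^{w'}\le m^{2b}e^{-w'}\le m^{-b}.$$
Fix a placement for which no such set exists.

Two honest workers never conflict, so at most $b$ honest workers are discarded. Let $S$ consist of $\fB$ and the discarded workers, so that $|S|\le2b$. A block not contained in $S$ has an honest remaining holder. By maximality of the matching, all its remaining holders agree with that one. Hence the block is decoded correctly. If $R=k=1$, there are no conflicts and only the blocks of $\fB$ can be wrong.

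\emph{Option II.} Let $1\le s\le(1-\varepsilon)m$ and $j=\lceil6s\log m/(\varepsilon R)\rceil$. Since $M\le mn$ and $R\ge R_0$, the probability that some set of size $s$ contains $j$ blocks is at most
$$m^sM^j(1-\varepsilon)^{Rj}\le m^se^{-\varepsilon Rj/2}\le m^{-2s}.$$
These bounds sum to less than one. So we may fix a placement in which
\begin{equation}\label{expand}
\text{each }S\text{ with }|S|\le(1-\varepsilon)m\text{ contains at most }\frac{6|S|\log m}{\varepsilon R}\text{ blocks}.
\end{equation}

Now choose the maps $A_v$ independently and uniformly. Let $d\in(\mathbb F_2^K)^M$ have $j\ge1$ nonzero blocks. Call $v$ \emph{silent} for $d$ if $v$ holds one of these blocks and $A_vd=0$. Each such holder is silent independently with probability $2^{-K'}$. With $t=\lceil\varepsilon j/k\rceil$, the probability that some such $d$ has $t$ silent workers is at most
$$(M2^K)^j(m2^{-K'})^t\le4^{-j}.$$
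Summing over $j$, we may fix maps for which every $d$ with $j\ge1$ nonzero blocks has fewer than $\varepsilon j/k$ silent workers.

The true $x$ is an admissible output of the decoder, so $\hat x$ exists. Let $d=\hat x-x$ have $j\ge1$ nonzero blocks. Every holder of one of them is Byzantine, or is among the at most $b$ workers whose message differs from $A_v\hat x$, or is silent. The number of these holders is therefore at most $2b+\varepsilon j/k\le(1-\varepsilon)m$. By (\ref{expand}) and $R\ge R_0$,
$$j\le\frac{6\log m}{\varepsilon R}\Big(2b+\frac{\varepsilon j}k\Big)\le\frac{12b\log m}{\varepsilon R}+\frac j2 .$$
Thus $j\le w$.\eop

\subsection{Proof of Theorem \ref{t2}}

\emph{Gradient error.} Let $\xi_j(\theta)$ be the average gradient on block $j$ minus $\nabla F(\theta)$, and put $u=Cp\log\Gamma$. Apply Bernstein's inequality with a union bound over $\theta\in\mathcal N$, over a $\frac12$-net of the unit sphere, and over the sets $J\subset[M]$ of size $1$, $2w$ or $M$. With probability at least $1-\Gamma^{-p}$, for all these $\theta$ and $J$,
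\begin{equation}\label{bern}
\Big\|\sum_{j\in J}\xi_j(\theta)\Big\|\le CV\Big(\sqrt{\frac{|J|u_J}\nu}+\frac{u_J}\nu\Big),\qquad u_J=u+\log\binom M{|J|}.
\end{equation}
The case $|J|=1$ shows that no clipping occurs. So rounding moves each block gradient by at most $V/(mn)$.

If $w$ entries of a real list are altered, its $i$th order statistic lies between the original $(i-w)$th and $(i+w)$th ones. The trimmed sum of the altered list therefore lies between the sum of the $M-2w$ smallest and the sum of the $M-2w$ largest original entries. By Theorem \ref{t1} and (\ref{bern}), for every unit vector $a$,
\begin{align*}
|\mathrm{tm}(a)-\langle\nabla F(\tilde\theta_t),a\rangle|&\le\frac{\|\sum_{j\le M}\xi_j\|+\max_{|J|=2w}\|\sum_{j\in J}\xi_j\|}{M-2w}+\frac V{mn}\\
&\le\frac{CV}\varepsilon\Big(\sqrt{\frac u{M\nu}}+\frac u{M\nu}+\frac{w\log M}{M\sqrt\nu}\Big).
\end{align*}
By Definition \ref{d3}, $\|h_t-\nabla F(\tilde\theta_t)\|$ is at most twice this bound. Also $\|\nabla F(\tilde\theta_t)-\nabla F(\theta_t)\|\le V/(mn)$. Substituting $M=mk$ and $\nu\ge n/(2Rk)$ gives the first claim.

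\emph{Optimization error.} The function $\psi=f_0-F+\frac\lambda2\|\cdot\|^2$ is convex and $2\lambda$-smooth. Let $D_\psi$ be its Bregman divergence. Up to a constant, the master minimizes
$$F(\theta)+g(\theta)+\langle h_t-\nabla F(\theta_t),\theta\rangle+D_\psi(\theta,\theta_t).$$
Put $e_t=\|\theta_t-\theta^*\|$ and $D_t=D_\psi(\theta^*,\theta_t)\in[0,\lambda e_t^2]$. Add the optimality conditions of $\theta_{t+1}$ and $\theta^*$, and use the strong convexity of $F+g$. This gives
$$\rho e_{t+1}^2\le\langle\nabla\psi(\theta_{t+1})-\nabla\psi(\theta_t),\theta^*-\theta_{t+1}\rangle+\Delta e_{t+1}.$$
The inner product equals $D_t-D_{t+1}-D_\psi(\theta_{t+1},\theta_t)\le D_t-D_{t+1}$. Moreover $\Delta e_{t+1}\le\frac\rho2e_{t+1}^2+\Delta^2/(2\rho)$. With $\eta=\rho/(4\lambda)$ we obtain
$$\frac\rho4e_{t+1}^2+(1+\eta)D_{t+1}\le D_t+\frac{\Delta^2}{2\rho}.$$
Multiply by $(1+\eta)^t$ and sum over $t<T$. The weights sum to $((1+\eta)^T-1)/\eta$, and $D_0\le\lambda e_0^2$. Jensen's inequality gives the second claim.\eop

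\subsection{Proofs of Corollaries \ref{c1} and \ref{c2}}

\noindent{\bf Proof of Corollary \ref{c1}:} Take $\lambda=\max\{\delta,\rho\}$ and $T=\lceil C\log\Gamma\rceil$, so that the optimization error is at most $V/(\rho mn)$. Option II, and Option I with $R\le R_0$, use at most $C_\varepsilon kp\log^3\Gamma$ bits per machine. So every $k\le k_0:=\lfloor B/(C_\varepsilon p\log^3\Gamma)\rfloor$ is affordable, and $k_0\ge1$. Write $\Lambda=\frac wm\sqrt{R/(kn)}$ for the last term of $\Delta$.

(i) If $n<R_0$, use the disjoint split. Then $\Lambda=\alpha/\sqrt n=\tO(\alpha/n)$.

(ii) If $r<R_0\le n$, use Option I with $R=r$ and
$$k=\min\{k_0,\lfloor n/r\rfloor,\lceil(2\alpha)^{1-r}\rceil\}.$$
Since $r=\tO(1)$,
$$\Lambda^2=\tO\Big(\frac{(2\alpha)^{2r}k}n+\frac{\alpha^2}{kn}\Big)=\tO\Big(\frac{(2\alpha)^{r+1}}n+\frac{\alpha^2p}{nrB}+\frac{\alpha^2}{n^2}\Big).$$

(iii) If $R_0\le\min\{r,n\}$, use Option II with
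$$R=\max\big\{R_0,\min\{r,n,\lceil\alpha\sqrt{m/B}\rceil\}\big\},\qquad k=\min\{k_0,\lfloor n/R\rfloor\}.$$
Since $Rk\ge\min\{Rk_0,n/2\}$,
$$\Lambda^2=\tO\Big(\frac{\alpha^2}{Rkn}\Big)=\tO\Big(\frac{\alpha^2p}{nrB}+\frac{\alpha p}{n\sqrt{mB}}+\frac{\alpha^2}{n^2}\Big).$$

In each case $R=\tO(1+\alpha\sqrt{m/B})$. Hence $pR/(mn)$ is both $\tO(\cE(B)^2)$ and $\tO(1)$, and $\Delta=\tO(V\cE(B))$.

Finally, the chosen $w$ may exceed $(\frac12-\varepsilon)M$. In that case $\Lambda\ge1/(4\sqrt n)$. The disjoint split, for which $\Lambda=\alpha/\sqrt n$ and $w\le(\frac12-\varepsilon)M$, then satisfies the same bound and is used instead.\eop

\noindent{\bf Proof of Corollary \ref{c2}:} Take the coordinates of $h_t$ to be $\mathrm{tm}(a)$ for the $p$ coordinate vectors $a$. By the proof of Theorem \ref{t2}, this multiplies $\Delta$ by at most $\sqrt p$. Option I already runs in polynomial time, so only case (iii) needs a change.

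Encode each $x_j$ by a Reed--Solomon code of length $R$ and dimension $\lceil\varepsilon R\rceil$, with one symbol for each slot of the block. A symbol has $\mathcal O(K/(\varepsilon R)+\log R)$ bits, and a worker has $Rk$ slots. Since $\alpha^2m\le p^3$ and $B\ge p$, we have $R\le R_0+p$. So a worker sends at most $C_\varepsilon kp\log^2\Gamma$ bits per round, as required.

The code has distance greater than $(1-\varepsilon)R$. Polynomial-time unique decoding therefore succeeds unless more than $(\alpha+\varepsilon/2)R$ slots of the block lie in $\fB$. By (\ref{slots}), the number of given slots that lie in a fixed $\fB$ has, at positive arguments, a moment generating function no larger than the binomial one. So Hoeffding's bound applies. With $w$ as in Option II and $w'=w+1$, the probability that some $\fB$ can spoil $w'$ blocks is at most $m^bM^{w'}e^{-\varepsilon^2Rw'/2}\le m^{-5b}$. Thus the conclusion of Theorem \ref{t1} still holds.\eop

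\subsection{Proof of Theorem \ref{t3}}

We condition on the coins when constructing the attacks. Probabilities of success are averaged over everything.

\emph{Step 1: two posterior draws.} Give the parameter the prior $N(0,s^2I_p)$ with $s\le1$. It lies in the parameter set with probability at least $0.99$. So a protocol of accuracy $\omega$ succeeds with probability at least $0.89$ against any adversary.

Declare at most $s^{-2}$ samples \emph{trusted}, including those of the master, and denote them by $\mathcal T$. Given $\mathcal T$, the posterior is $N(\mu,\sigma^2I_p)$ with $s^2/2\le\sigma^2\le s^2$. Let $\theta^0$ be the true parameter, and let $\theta^1$ be an independent draw from this posterior. Then $(\theta^1,\mathcal T)$ has the same law as $(\theta^0,\mathcal T)$, and $\|\theta^0-\theta^1\|^2/(2\sigma^2)$ is $\chi^2_p$. If $\omega\le c_1s\sqrt p$ for a small constant $c_1$, then
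\begin{equation}\label{far}
\PP(\|\theta^0-\theta^1\|\le2\omega)\le0.01 .
\end{equation}

First trust all samples and take $s^{-2}=(m+1)n$. Without an attack, the output is within $\omega$ of both draws with probability at least $0.78$. This contradicts (\ref{far}), so $\fR_\infty^2\ge cp/(mn)$.

Now let $\bar B=B$ for one-round protocols and $\bar B=pB$ in general. Put $R_*=\alpha\sqrt{m/\bar B}$. If $R_*\le1000$, the remaining two terms are $\mathcal O(p/(mn))$ and we are done. Otherwise set
$$R=\min\{r,R_*\},\qquad s^2=\frac{c_0\alpha^2}{Rn\bar B},$$
where $c_0$ is a small constant. Trust the master's samples and all samples with $|\cH_i|>R$. There are none of the latter if $R=r$. If $R=R_*$, then (\ref{storage}) shows that there are at most $mn/R=c_0s^{-2}$ of them. Also $n\le c_0s^{-2}$, so the number of trusted samples is admissible.

The quantity $ps^2$ is at least $c_0/2$ times the sum of the two remaining terms. It therefore suffices to derive a contradiction from (\ref{far}).

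\emph{Step 2: an information bound.} Fix $\mathcal T$. Let $X=(X_i)$ be the untrusted samples, and let $\E_\theta$ refer to independent $X_i\sim N(\theta,I_p)$. Let $Z$ be any random variable with at most $e^H$ values, and put $\mu_i(Z,\theta)=\E_\theta[X_i-\theta\mid Z]$.

The relative entropy of a law from a standard Gaussian is at least half the squared norm of its mean. Hence $\sum_i\E_\theta\|\mu_i\|^2\le2I(X;Z)\le2H$. Also $\sum_i|\cH_i|^2\le Rmn$ by (\ref{storage}). By the Cauchy--Schwarz inequality,
\begin{equation}\label{info}
\sum_i|\cH_i|\,\E_\theta\|\mu_i(Z,\theta)\|\le\sqrt{2RmnH}.
\end{equation}

\emph{Step 3: one round.} The broadcast is determined by $\mathcal T$. Let $y=y(X)$ be the tuple of the $m$ honest replies, and let $\mathcal L_\theta$ be its law. The distance between two tuples is the number of workers at which they differ. Let $W$ be the corresponding earth-mover distance.

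Let $\phi$ be 1-Lipschitz on tuples, and let $\phi_i(y)$ be its value after the entries in $\cH_i$ are replaced by zeros. Then $\phi_i(y(X))$ does not depend on $X_i$, and $|\phi-\phi_i|\le|\cH_i|$. Therefore
$$\nabla_\theta\E_\theta\phi(y)=\sum_i\E_\theta[(X_i-\theta)\phi(y)]=\sum_i\E_\theta\big[\mu_i(y,\theta)(\phi(y)-\phi_i(y))\big].$$
We use the Maurey--Pisier path \citep{Pis86},
$$\theta(t)=\mu+(\theta^0-\mu)\cos t+(\theta^1-\mu)\sin t,\qquad0\le t\le\pi/2 .$$
Integrating along it and applying Kantorovich duality gives
$$W(\mathcal L_{\theta^0},\mathcal L_{\theta^1})\le\int_0^{\pi/2}\sum_i|\cH_i|\,\E_{\theta(t)}\big|\langle\mu_i(y,\theta(t)),\theta'(t)\rangle\big|\,dt .$$
Given $\mathcal T$, the velocity $\theta'(t)$ is $N(0,\sigma^2I_p)$ and is independent of $\theta(t)$. By (\ref{info}) with $H=mB$,
$$\E\,W(\mathcal L_{\theta^0},\mathcal L_{\theta^1})\le\frac\pi2\,s\sqrt{2Rm^2nB}\le3\sqrt{c_0}\,b\le0.01b .$$

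The adversary draws $\theta^1$, and then draws $y'\sim\mathcal L_{\theta^1}$ from an optimal coupling with $y$. If the two tuples differ at no more than $b$ workers, it replaces $y$ by $y'$. This happens with probability at least $0.99$.

The attacked output is within $\omega$ of $\theta^0$ with probability at least $0.89$. The triple $(\theta^1,\mathcal T,y')$ has the law of an honest run, so the output on $y'$ is within $\omega$ of $\theta^1$ with probability at least $0.89$. Thus $\|\theta^0-\theta^1\|\le2\omega$ with probability at least $0.77$, which contradicts (\ref{far}).

\emph{Step 4: any number of rounds.} Fix $\mathcal T$ and $\theta^1$. There are at most $2^B$ complete broadcast histories $q$. Let $y_q(X)$ be the tuple of complete reply strings that honest workers would send on hearing $q$. Let $\mathcal Y_q$ be the set of reply tuples that make the master broadcast $q$ and then output a point within $\omega$ of $\theta^1$. Put
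$$d_q(X)=\min\{b,\ \mathrm{dist}(y_q(X),\mathcal Y_q)\},\qquad d(X)=\min_qd_q(X),$$
where the distance to the empty set is infinite.

If $d(X)<b$, the adversary can force an output within $\omega$ of $\theta^1$. It picks a minimizing $q$ and a nearest $y'\in\mathcal Y_q$, and makes the workers at which $y'$ differs from $y_q(X)$ follow $y'$. By induction on the rounds, the run is then $(q,y')$. On the other hand, $d(X)=0$ whenever the honest output is within $\omega$ of $\theta^1$. Averaging over the coins, $\mathcal T$, $\theta^0$ and $\theta^1$, and using (\ref{far}), we get
\begin{equation}\label{gap}
\E\,\E_{\theta^0}d(X)\ge0.88b,\qquad\E\,\E_{\theta^1}d(X)\le0.11b .
\end{equation}

Put $\gamma=1/(4R)$, and define
$$\Phi(X)=-\frac1\gamma\log\sum_qe^{-\gamma d_q(X)},\qquad\pi_X(q)=e^{\gamma\Phi(X)-\gamma d_q(X)} .$$
Then $\pi_X$ is a probability distribution on histories. Since $R\le\alpha\sqrt{m/B}$ and $\sqrt{B/m}\le\alpha/R_*$,
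\begin{equation}\label{soft}
0\le d-\Phi\le4RB\le4b\sqrt{B/m}\le0.01b .
\end{equation}

We claim that $\theta\mapsto\E_\theta\Phi$ is $Cm\sqrt{RnB}$-Lipschitz. Define $d_{q,i}$ and $\Phi_i$ like $d_q$ and $\Phi$, but ignoring the workers in $\cH_i$ when computing distances. Then $\Phi_i$ does not depend on $X_i$, and $0\le d_q-d_{q,i}\le|\cH_i|\le R$. The quantity $\chi_i=e^{\gamma(d_q-d_{q,i})}-1$ is a function of the pair $(q,y_q(X))$ alone. It satisfies $0\le\chi_i\le2\gamma|\cH_i|\le\frac12$, and
$$\Phi-\Phi_i=\frac1\gamma\log\big(1+\E_{q\sim\pi_X}\chi_i\big)=\sum_{j\ge1}\frac{(-1)^{j-1}}{\gamma j}\big(\E_{q\sim\pi_X}\chi_i\big)^j .$$

Given $X$, draw $q_1,q_2,\dots$ independently from $\pi_X$, and put $Z_l=(q_l,y_{q_l}(X))$. The $j$th power above equals $\E[\prod_{l\le j}\chi_i(Z_l)\mid X]$. Consequently,
\begin{align*}
\|\nabla_\theta\E_\theta\Phi\|&=\Big\|\sum_i\E_\theta[(X_i-\theta)(\Phi-\Phi_i)]\Big\|\\
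&\le\sum_{j\ge1}\frac{2^{2-j}}j\sum_i|\cH_i|\,\E_\theta\big\|\mu_i((Z_1,\dots,Z_j),\theta)\big\| .
\end{align*}
The tuple $(Z_1,\dots,Z_j)$ takes at most $2^{j(m+1)B}$ values. So (\ref{info}) bounds the last expression by $8m\sqrt{RnB}$, which proves the claim.

Finally, $\E\|\theta^0-\theta^1\|\le s\sqrt{2p}$ and $\bar B=pB$. Combining the claim with (\ref{gap}) and (\ref{soft}) gives
$$0.76b\le8m\sqrt{RnB}\cdot s\sqrt{2p}=8\sqrt{2c_0}\,b .$$
This is false for small $c_0$.\eop

\subsection{Proof of Theorem \ref{t4}}

We generate the pairs $(X_i,Y_i)$ in order, while updating a hidden set $S$ that starts at $S_0$. Let $\pi_0$ be the law of $S_0$. Let $\pi$ be the conditional law of the current $S$ given the $Y$'s generated so far. We track the potential $\E\,\KL(\pi\|\pi_0)$, which starts at zero and is never negative.

At step $i$, let $I$ be the indicator of $\cH_i\subset S$, and put
$$a_0=\pi_0(I=1)=\beta^{|\cH_i|},\qquad a=\pi(I=1).$$
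The step has two parts.

\emph{Refreshing the set.} This is done only if $a<a_0/2$. Draw an independent $I'\sim\mathrm{Bernoulli}(a_0)$. If $I'=I$, leave $S$ unchanged. Otherwise redraw $S\cap\cH_i$ from its law under $\pi_0$, conditioned on the indicator being $I'$. Afterwards $a=a_0$.

New workers enter $S$ only if $I=0$ and $I'=1$. We call this a \emph{recruitment}. It adds at most $r$ workers and has conditional probability at most $a_0$.

To see the effect on the potential, expand $\KL(\pi\|\pi_0)$ by the chain rule in the order $S\setminus\cH_i$, then $I$, then $S\cap\cH_i$. The first term is unchanged by the refresh. The second becomes zero. Before the refresh it was, by convexity, at least
$$\KL\big(\mathrm{Bernoulli}(a)\,\|\,\mathrm{Bernoulli}(a_0)\big)\ge\frac{(a_0-a)^2}{2a_0}\ge\frac{a_0}8 .$$
For the third term, fix $S\setminus\cH_i$ and let $a'$ be the old conditional probability of $I=1$. Only $I=0$ contributes, say $(1-a')\kappa$. After the refresh, $I=0$ has probability $1-a_0$. The conditional law of $S\cap\cH_i$ is then a mixture of the old law and the reference law, with weights $1-a'$ and $a'$. By convexity, the contribution is at most $(1-a_0)(1-a')\kappa$, so the third term does not increase.

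Thus a refresh lowers $\KL(\pi\|\pi_0)$ by at least one eighth of the probability of a recruitment. From now on $a\ge\beta^r/2$.

\emph{Generating the pair.} Put $\bar P=(P+Q)/2$ and write $Q=(1+t)\bar P$. Then $Q-P=2t\bar P$ and $\tau=\int t^2d\bar P$.

Restrict the signed measure $Q-P$ to $\{|t|\le a/8\}$. The part removed has total variation norm at most $16\tau/a$. Scale down the heavier of the positive and negative parts of the restriction, to obtain a signed measure $\varsigma$ of total mass zero. This removes at most $16\tau/a$ more. Hence
$$\|Q-P-\varsigma\|_1\le32\tau/a,\qquad|\varsigma|\le2|t|\,\mathbf 1\{|t|\le a/8\}\,\bar P .$$
Define
$$Q_0=Q-\varsigma,\qquad Q_1=Q+\frac{1-a}a\,\varsigma .$$
On $\{|t|\le a/8\}$ we have $Q\ge\frac78\bar P$ and $|\varsigma|/a\le\frac14\bar P$. So $Q_0$ and $Q_1$ are probability measures, and $(1-a)Q_0+aQ_1=Q$.

Given the entire past, draw $(X_i,Y_i)$ from a maximal coupling of $P$ and $Q_I$. Then $X_i$ has law $P$ given the entire past, and $Y_i$ has law $Q$ given $Y_1,\dots,Y_{i-1}$. Therefore $X\sim P^N$ and $Y\sim Q^N$.

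Call the event $\{I=0,\ X_i\ne Y_i\}$ a \emph{miss}. Its conditional probability is at most $\frac12\|Q_0-P\|_1\le32\tau\beta^{-r}$. Revealing $Y_i$ increases the potential by the conditional mutual information between $S$ and $Y_i$. This is at most
$$(1-a)\chi^2(Q_0\|Q)+a\chi^2(Q_1\|Q)=\frac{1-a}a\int\Big(\frac{d\varsigma}{dQ}\Big)^2dQ\le\frac{5\tau}a\le10\tau\beta^{-r}.$$

\emph{Counting.} The total decrease of the potential is at most its total increase. So the expected number of recruitments is at most $80N\tau\beta^{-r}$. The expected number of misses is at most $32N\tau\beta^{-r}$.

If $X_i\ne Y_i$, then either step $i$ is a miss, or $\cH_i$ consists of members of $S_0$ and recruited workers. Each miss or recruitment accounts for at most $r$ workers. The theorem follows.\eop

\subsection{Proofs of Corollary \ref{c3} and Theorem \ref{t5}}

\noindent{\bf Proof of Corollary \ref{c3}:} Let $P$ and $Q$ be Gaussian laws with identity covariance, with means in the parameter set at distance $\zeta\le0.1/\sqrt n$. The master's samples under $P$ and $Q$ can be coupled to agree with probability at least $0.9$. Suppose that, for each value of the coins, the workers' data $X\sim P^N$ and $Y\sim Q^N$ can be coupled so that
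$$\mathcal S=\bigcup_{i:\,X_i\ne Y_i}\cH_i$$
has at most $2b$ members with probability at least $0.8$.

On that event, split $\mathcal S$ into sets $\mathcal S_1$ and $\mathcal S_2$ of size at most $b$. When the data are $X$, the adversary draws $Y$ from the coupling and makes $\mathcal S_1$ behave as if the data were $Y$. When the data are $Y$, it draws $X$ and makes $\mathcal S_2$ behave as if the data were $X$. Workers outside $\mathcal S$ hold the same samples in both cases. So the two runs coincide with probability at least $0.7$, and therefore $\fR_\infty\ge\zeta/2$.

For the term $\alpha^2/n^2$, take $\zeta=0.1\alpha/n$ and couple each sample maximally. By (\ref{storage}), $\E|\mathcal S|\le mn\zeta=0.1b$, and Markov's inequality applies.

For the other term, first suppose that $b<80r^2$. Then $(2\alpha)^{r+1}/r^2\le160/m$, so Step 1 of the proof of Theorem \ref{t3} gives the bound.

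Otherwise apply Theorem \ref{t4} with $\beta=2\alpha(1-\frac1{2r})$. Then $\beta^r\ge(2\alpha)^r/2$ and $\beta m=2b-b/r$. Chebyshev's inequality gives
$$\PP\big(|S_0|>2b-b/(2r)\big)\le8r^2/b\le0.1 .$$
For our Gaussian laws $t=\tanh(\zeta\xi/2)$, where $\xi$ is the coordinate along the line through the means, measured from their midpoint. Hence $\tau\le\zeta^2$. Also $N\le mn$. Take $\zeta^2=c(2\alpha)^{r+1}/(r^2n)$ with $c$ small. Then
$$\E|\mathcal S\setminus S_0|\le224\,r(2\alpha)^{-r}mn\zeta^2\le b/(20r).$$
By Markov's inequality, $|\mathcal S|\le2b$ with probability at least $0.8$, as required.\eop

\noindent{\bf Proof of Theorem \ref{t5}:} In the Gaussian model, $\nabla F(0)=-\theta^*$ and $\log\Gamma=\mathcal O(\log(mnp))$. Enlarging $\Gamma$ by a constant factor if necessary, we may assume $\Gamma^{-p}\le0.1$. Run one round of Algorithm 1 at $\theta_0=0$, tuned as in Corollary \ref{c1}, and output $-h_0$. Theorem \ref{t2} gives $\fR_\infty\le\fR_1\le\Delta=\tO(\cE(B))$.

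The lower bounds follow from Theorem \ref{t3} and Corollary \ref{c3}. If $r\le\varepsilon^{-1}\log m$, the factor $r^{-2}$ in the corollary is logarithmic. For larger $r$ we have $(2\alpha)^{r+1}\le1/m$, so the fourth term of (\ref{rate}) is dominated by the first.\eop

\end{document}
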